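# Exact Breakdown of Robust Optimal Transport Estimation Through the Elbow Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum robust semi-constrained Wasserstein (MRSW) estimator fits a simulator to a Kullback–Leibler reweighting of the data. Its tuning parameter $\lambda$ is chosen from an elbow plot. We ask how many outliers the estimator can withstand, and find that the same plot holds the answer. For simulators with free location and scale, the breakdown point at every data set is exactly $1/(1+e^{A})$, where $A$ is the area under the squared elbow curve up to $\lambda$. Capping this area at $\log 2$ gives breakdown point $1/2$.

We then determine the area for $n$ observations in $\mathbb R^m$. For fixed $m$, it has a variational limit when $\lambda$ is of order $n^{2/m}$. The fit collapses abruptly at an explicit multiple of $n^{2/m}\log n$ that does not depend on the simulator. For standard normal data and the isotropic normal model, with $n,m\to\infty$ at any relative speed, the breakdown point is $1/(1+\exp(\lambda m n^{-2/m}))+o_P(1)$. Under Huber contamination, the best possible tuning estimates the mean with worst-case error of order $\sqrt m\,n^{-1/m}$, up to an additive constant.

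## 1 Introduction

Suppose a simulator $\{P_\theta:\theta\in\Theta\}$ is fitted to independent observations $Y_1,\dots,Y_n\in\mathbb R^m$ with law $P$ and empirical measure $P_n$. Jacobs, Patel, Bhattacharya and Pati [1] allow Geometric+Huber (G+H) contamination, in which $P=(1-\epsilon)Q+\epsilon F$ and $W_2(Q,P_{\theta^*})\le\rho$. Their MRSW estimator minimizes $\ell_\lambda(P_n,P_\theta)$, where
$$\ell_\lambda(P,\mu)=\inf_{R\ll P}\Big\{\frac1\lambda \mathrm{KL}(R,P)+W_2^2(R,\mu)\Big\}$$
is the divergence of Le et al. [2]. To select $\lambda$, they plot the distance between the fitted model and the reweighted data and look for an elbow.

A larger $\lambda$ makes it cheaper to discard the outliers. It also makes it cheaper to keep the outliers and discard everything else. So how many outliers does it take to carry the estimator away?

**Definition 1.1 (Fit and elbow curve).** For $P\in\mathcal P_2(\mathbb R^m)$, let
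$$A_\lambda(P)=\lambda\inf_\theta\ell_\lambda(P,P_\theta)=\inf_{\theta,R}\{\mathrm{KL}(R,P)+\lambda W_2^2(R,P_\theta)\}.$$
A *fit* is a minimizing pair $(\theta,R)$. The *elbow curve* is $D_\lambda(P)=W_2(R,P_\theta)$, for any choice of fit at each $\lambda$.

**Definition 1.2 (Breakdown point).** The breakdown point $\epsilon^*_\lambda(Q)$ is the infimum of those $\epsilon$ for which the parameters fitted to $(1-\epsilon)Q+\epsilon F$ are unbounded as $F$ ranges over $\mathcal P_2(\mathbb R^m)$.

**Model class.** Throughout, $P_\theta$ is the law of $a+BX_\xi$, with $\theta=(a,B,\xi)\in\mathbb R^m\times\mathcal B\times\Xi$. Here $\mathcal B$ is a closed cone of $m\times m$ matrices containing the identity, and $\Xi$ is a compact Euclidean set. Each $X_\xi$ has a bounded density and all moments. Its law depends on $\xi$ continuously in total variation and Lipschitz continuously in $W_2$.

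This class covers normal models with isotropic, diagonal or full covariance. It also covers the g-and-k model with $(g,k)$ in a compact subset of $\mathbb R\times[0,\infty)$. Fits always exist (Lemma A.2).

**Our contributions.**

1. In Section 2, we compute the breakdown point at every distribution and its worst case under geometric contamination.
2. In Section 3, we give a cap on $\lambda$ that guarantees breakdown point $1/2$.
3. In Section 4.1, we find the limit of the estimator at the critical scale $\lambda\asymp n^{2/m}$ and the sharp threshold for its collapse.
4. In Section 4.2, we compute $A_\lambda(P_n)$ for the isotropic normal model in growing dimension, and deduce the best error that any tuning can achieve.

**Related work.** The robustness guarantee in [1, Lemma 2.4] is a population bound on the excess loss of $\theta^*$. That paper also notes that the $\lambda=\infty$ loss permits collapse onto an observation. We know of no earlier breakdown point or collapse threshold for MRSW.

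The closest precedent for Section 2 is Huber's formula [3] for redescending location M-estimators, which also expresses breakdown through the optimal objective value. The cap in Section 3 adapts the idea behind S-estimators [4]. For a large class of density-based divergences, the asymptotic breakdown point for location is $1/2$ in every dimension [5]. Breakdown of transport maps and barycenters is studied in [6, 7].

Localization to cubes is classical in random matching [8, 9], and a critical length scale appears in unbalanced quantization [10]. The constant $\kappa$ below comes from random quantization [11]. Gaussian matching rates in fixed dimension are in [12], and rate-distortion bounds up to constant factors are in [13]. Our upper bound in growing dimension uses the likelihood encoder [14]. Related high-dimensional transitions occur for kernel density estimators [15] and for unbalanced transport between fitted Gaussians [16]. Here one measure is empirical, and the other is optimized against it.

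## 2 Properties of $A_\lambda$ and connections to breakdown

**Theorem 2.1 (Exact breakdown point).** For every $Q\in\mathcal P_2(\mathbb R^m)$, the elbow curve is nonincreasing, and
$$\epsilon^*_\lambda(Q)=\frac1{1+e^{A_\lambda(Q)}},\qquad A_\lambda(Q)=\int_0^\lambda D_s(Q)^2\,ds .$$
If $\epsilon>\epsilon_\lambda^*(Q)$, every fit to $(1-\epsilon)Q+\epsilon\delta_z$ diverges as $|z|\to\infty$.

Taking $Q=P_n$ gives a finite-sample statement. Fewer than $ne^{-A_\lambda(P_n)}$ added points cannot break the estimator, and any greater number of copies of one remote point does. The breakdown point never increases with $\lambda$, and it can be read from a quantity that the algorithm of [1] already approximates.

The two parts of G+H contamination therefore interact.

**Theorem 2.2 (Worst case under G+H contamination).** For all $\lambda,\rho>0$,
$$\inf\{\epsilon^*_\lambda(Q):\ \theta^*\in\Theta,\ W_2(Q,P_{\theta^*})\le\rho\}=\frac1{1+e^{\lambda\rho^2}} .$$

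The infimum is approached by rounding the data to a lattice that is fine relative to the scale of $P_{\theta^*}$.

## 3 Algorithm for capping $\lambda$

Theorem 2.1 suggests limiting the area. The area must be computed from the contaminated data, so the resulting rule needs its own guarantee.

**Algorithm 1 (Area-capped MRSW).** The input is a distribution $P$, usually $P_n$, and a fixed preferred value $\lambda_0>0$.

1. If $A_{\lambda_0}(P)\le\log2$, set $\bar\lambda=\lambda_0$.
2. Otherwise, find by bisection the $\bar\lambda<\lambda_0$ with $A_{\bar\lambda}(P)=\log 2$.
3. Return a fit at $\bar\lambda$.

**Theorem 3.1.** Algorithm 1 has breakdown point exactly $1/2$ at every $Q\in\mathcal P_2(\mathbb R^m)$.

Under G+H contamination, $A_{\lambda_0}(P)\le\lambda_0\rho^2-\log(1-\epsilon)$. So the cap leaves the population target of [1] unchanged whenever $\lambda_0\rho^2\le\log(2(1-\epsilon))$.

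## 4 Convergence of the breakdown point

Even a clean sample is a geometric perturbation of its law, and so it lowers the breakdown point. We now measure this effect.

### 4.1 Fixed dimension

Let $P\in\mathcal P_2(\mathbb R^m)$ have density $p$. The first result assumes that, for some $c>0$,
$$P(\mathbb B(x,s))\ge c\,p(x)s^m\quad\text{for all }x\text{ and }0<s\le1+|x|, \tag{P}$$
where $\mathbb B(x,s)$ is a Euclidean ball. This holds for normal laws, uniform laws on convex bodies, bounded unimodal densities on the line, and finite mixtures of these. We write $\mathrm{KL}(R,\nu)=\int\log(dR/d\nu)\,dR$ for finite measures as well.

**Theorem 4.1 (Critical scale).** There is a concave increasing function $\Phi$, depending only on $m$, with $\Phi(0+)=0$ and $c_mt\le\Phi(t)\le C_m(1+t)$ for positive constants $c_m,C_m$, such that the following holds. Assume (P), let $\lambda_n=\tau n^{2/m}$ with $\tau>0$, and define
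$$P^\tau(dx)=p(x)\exp\{-\Phi(\tau p(x)^{-2/m})\}\,dx .$$
Then, in probability,
$$A_{\lambda_n}(P_n)\longrightarrow\inf_\theta \mathrm{KL}(P_\theta,P^\tau)\in(0,\infty].$$
If the infimum is finite, it is attained, and the fitted parameters approach the set of minimizers in probability.

At this scale the estimator targets a sharpened version of $P$, in which regions of low density are suppressed.

**Corollary 4.2.** Suppose also that $P$ belongs to the model and $\int_{\{p>0\}}p^{1-2/m}<\infty$, as for normal laws with $m\ge3$. For any sequence $\lambda_n$, the breakdown point $\epsilon^*_{\lambda_n}(P_n)$ tends in probability to $1/2$ if and only if $\lambda_nn^{-2/m}\to0$. It tends to $0$ if and only if $\lambda_nn^{-2/m}\to\infty$.

The fit collapses a logarithmic factor later. Let $\omega_m$ be the volume of the unit ball.

**Theorem 4.3 (Sharp collapse threshold).** Suppose $p$ is bounded and attains its supremum $p_{\max}$ at a continuity point. Put
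$$\kappa=\frac{\Gamma(1+2/m)}{(\omega_mp_{\max})^{2/m}},\qquad \lambda_n=\beta\,\frac{n^{2/m}\log n}{\kappa},\qquad\beta>0 .$$
Then $A_{\lambda_n}(P_n)/\log n\to\min(\beta,1)$ in probability. Moreover, any fits $(\hat\theta,\hat R)$ satisfy, in probability,
$$\Big(\frac{D_{\lambda_n}(P_n)^2}{\kappa n^{-2/m}},\ \frac{\mathrm{KL}(\hat R,P_n)}{\log n}\Big)\longrightarrow\begin{cases}(1,0),&\beta<1,\\(0,1),&\beta>1.\end{cases}$$

Below the threshold, $n^{1-\beta+o_P(1)}$ outliers are necessary and sufficient for breakdown. At $\beta=1$, the effective sample size $ne^{-\mathrm{KL}(\hat R,P_n)}$ falls from $n^{1-o_P(1)}$ to $n^{o_P(1)}$. The threshold is the same for every simulator in the class, whether or not it is well specified.

### 4.2 Growing dimension

Here the model is $\{N(a,\sigma^2I_m):a\in\mathbb R^m,\ \sigma\ge0\}$, and $n,m\to\infty$ with no relation between them. Define
$$\psi(v)=\frac{v-1-\log v}2,\qquad\varphi(\tau)=\min_{0<v\le1}\{\psi(v)+\tau e^{v-1}\}.$$
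Then $\tau/e\le\varphi(\tau)\le\tau$, with $\varphi(\tau)\sim\tau$ at zero and $\varphi(\tau)\sim\tau/e$ at infinity.

**Theorem 4.4 (Area in growing dimension).** Let $P=N(0,I_m)$. For every positive sequence $\lambda$,
$$A_\lambda(P_n)=(1+o_P(1))\min\{m\,\varphi(\lambda n^{-2/m}),\ \log n\}+o_P(1).$$
Consequently,
$$\epsilon_\lambda^*(P_n)=\frac1{1+\exp(\lambda m n^{-2/m})}+o_P(1).$$

At the starting value $\lambda=1$ suggested in [1], the breakdown point stays away from zero exactly when $n\ge(cm)^{m/2}$ for some $c>0$. A smaller $\lambda$ restores the breakdown point but admits moderately distant outliers. The next theorem shows that no tuning escapes both effects.

**Theorem 4.5 (Best possible tuning).** Fix $\epsilon\in(0,1/2)$ and $\lambda_0>0$. Let $P=(1-\epsilon)N(a^*,I_m)+\epsilon F$. There are constants $c,C>0$, depending only on $\epsilon$ and $\lambda_0$, with the following properties.

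(a) With probability tending to one, uniformly in $F$, Algorithm 1 satisfies
$$|\hat a-a^*|\le C(1+\sqrt m\,n^{-1/m}).$$

(b) For a suitable $F=F_{n,m}$, with probability tending to one, every fit at every $\lambda>0$ satisfies
$$|\hat a-a^*|\ge c\sqrt m\,n^{-1/m}-C .$$

Part (b) covers all data-dependent choices of $\lambda$, including the elbow. When $n\le e^{O(m)}$, the error is at least of order $\sqrt m$. For comparison, Tukey's median has error $O_P(\epsilon+\sqrt{m/n})$ when $\epsilon$ and $m/n$ are small [17].

## 5 Conclusions

The area under the squared elbow curve determines the breakdown point of MRSW. Capping it gives the maximal breakdown point. In the isotropic normal model, the cap also attains the best dependence on $n$ and $m$ available to any tuning. A bounded worst-case error nevertheless requires $(cm)^{m/2}$ observations.

These results concern exact fits with unrestricted location and scale. They do not cover the parameter boxes or the optimization error in the experiments of [1]. The function $\Phi$ is characterized as a limit, and we do not have a closed form for it.

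## A Proofs of the main results

### A.1 Helper lemmas

Write $|\mu|$ for the mass of a measure, $\|\mu-\mu'\|$ for the total variation norm, and $\eta(\delta)=\delta\log(1/\delta)$. "Whp" means with probability tending to one. Constants $c,C$ may change between lines.

For finite measures $\nu,\mu$, a *plan* is a measure $\pi$ with first marginal $\mu$ and second marginal $R\ll\nu$. Its cost is $\mathrm{KL}(R,\nu)+\lambda\int|x-y|^2d\pi$. Let $L_\lambda(\nu,\mu)$ be the infimal cost, so that $L_\lambda=\lambda\ell_\lambda$ on probability measures. We often omit the subscript.

For probability measures we use two standard inequalities:
$$\mathrm{KL}(R,P)\ge\int u\,dR-\log\int e^u\,dP,\tag{1}$$
$$\mathrm{KL}(R,P)\ge R(S)\log\frac1{P(S)}-h_2(R(S)),\tag{2}$$
where $h_2\le\log2$ is the binary entropy.

**Lemma A.1.**

(a) $L$ is subadditive in $(\nu,\mu)$ and nonincreasing in $\nu$. Also,
$$L(\alpha\nu,\beta\mu)=\beta L(\nu,\mu)+\beta|\mu|\log(\beta/\alpha),\qquad \mathrm{KL}(R,\nu)\ge|R|\log\frac{|R|}{|\nu|}\ge-\frac{|\nu|}e .$$

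(b) Deleting mass $s$ from a plan raises its cost by at most $s\log(|\nu|/s)$.

(c) If $|\gamma|\le\delta\le1/e$, then $L(\nu,\mu+\gamma)\le L(\nu,\mu)+L(\nu,\gamma)+(2|\mu|+1)\eta(\delta)$.

*Proof.* Part (a) follows from the definition and the log-sum inequality. Superadditivity of $x\log x$ gives $\mathrm{KL}(R,\nu)\le \mathrm{KL}(R+R',\nu)-\mathrm{KL}(R',\nu)$, which with (a) proves (b). For (c), apply (a) to $\nu=(1-\delta)\nu+\delta\nu$ and use $-\log(1-\delta)\le2\eta(\delta)$. ∎

**Lemma A.2.**

(a) $\int|x|^2dP_\theta\ge c(|a|+\|B\|)^2$. If $\theta_j\to\infty$ and $W_2(R_j,P_{\theta_j})$ is bounded, then $R_j(K)\to0$ for every compact $K$.

(b) Fits exist.

(c) Suppose $\nu_j\to P$ weakly, $\lambda_j\to\infty$ and $L_{\lambda_j}(\nu_j,P_{\theta_j})\le b$. Then a subsequence of $\theta_j$ converges to some $\theta$ with $\mathrm{KL}(P_\theta,P)\le b$. If $P$ has a density, then $\theta'\mapsto P_{\theta'}$ is continuous in total variation at every $\theta$ with $\mathrm{KL}(P_\theta,P)<\infty$.

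*Proof.* If $(a,B)\ne0$, then $a+BX_\xi$ has no atom at zero. Compactness and homogeneity give the moment bound. If $\theta_j\to\infty$, every subsequence has a further subsequence along which $(a_j+B_jX_{\xi_j})/(|a_j|+\|B_j\|)$ converges in law to such a variable. Thus $P_{\theta_j}(K)\to0$ for all compact $K$. Markov's inequality transfers this to $R_j$, proving (a).

For (b) take a minimizing sequence $(\theta_j,R_j)$, and for (c) take nearly optimal $R_j$. In both cases $R_j$ is tight by (2), so $\theta_j$ is bounded by (a). Pass to limits using joint weak lower semicontinuity of $\mathrm{KL}$ and $W_2$. In (c), $W_2(R_j,P_{\theta_j})\to0$, so the two limits agree.

Finally, if $P_\theta$ has a density, then $B$ is invertible. Invertible affine maps act continuously on $L^1$, which gives the last claim. ∎

Now let $Y_1,\dots,Y_n$ be independent with density $p$, where $n\ge2$, and put $d(x)=\min_j|x-Y_j|$. If $P(\mathbb B(x,s))\ge(s/l)^m$ for $s\le s_0$, independence gives
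$$\Pr(d(x)>s)\le\begin{cases}e^{-n(s/l)^m},&s\le s_0,\\ e^{-(n-1)(s_0/l)^m}\Pr(|Y_1-x|>s),&s>s_0.\end{cases}\tag{3}$$

**Lemma A.3.** Let $V_j$ be the Voronoi cells of the sample, and let $U=n\sum_jP(V_j)^2$. Then $\mathbb EU\le2\cdot49^m$. For every finite measure $\gamma\le q\,dx$ and every $\delta>0$,
$$L_\lambda(P_n,\gamma)\le\int\{\lambda d^2+2\log_+(q/p)\}\,d\gamma+\delta U+|\gamma|\log(1/\delta).$$

*Proof.* We use Stone's cone argument [18]. Cover $\mathbb R^m$ by at most $7^m$ cones with apex $Y_1$ and angular diameter less than $\pi/3$. Within a cone, each point of $V_1$ is closer to the apex than every other observation in that cone is. Given $Y_1$, the $P$-mass of this part of $V_1$ therefore exceeds $s$ with probability at most $(1-s)^{n-1}$. Its second moment is at most $2/n^2$. Minkowski's inequality gives the bound on $\mathbb EU$.

For the second claim we may assume $\gamma\ll P$. Send each point to its nearest observation. Let $g$ be the density of $\gamma$, let $w_j=\gamma(V_j)$, and let $v=nP(V_j)$ on $V_j$. By the log-sum inequality,
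$$\sum_jw_j\log(nw_j)\le\int g\log(g/p)+\int g\log v .$$
Since $\log x\le x$, we have $g\log v\le g\log(g/p)+g\log(1/\delta)+\delta vp$. Finally, $\int vp=U$. ∎

### A.2 Proofs for Sections 2 and 3

**Proof of Theorem 2.1.** The function $\lambda\mapsto A_\lambda(Q)$ is concave, and $0\le A_\lambda(Q)\le\lambda\int|y|^2dQ$. Testing a fit at another value $s$ gives $A_s\le A_\lambda+(s-\lambda)D_\lambda^2$. Thus $D_\lambda^2$ is a supergradient, which proves monotonicity and the area formula.

Let $\nu_j=(1-\epsilon)Q+\epsilon F_j$, with fits $(\theta_j,R_j)$. Since $\nu_j\ge(1-\epsilon)Q$,
$$A_\lambda(\nu_j)\le A_\lambda(Q)-\log(1-\epsilon).\tag{4}$$
Suppose $\theta_j\to\infty$. Lemma A.2(a) gives $R_j(K^c)\to1$ for every compact $K$, while $\nu_j(K^c)\le\epsilon+Q(K^c)$. Applying (2) and enlarging $K$,
$$\liminf_j\mathrm{KL}(R_j,\nu_j)\ge\log(1/\epsilon).\tag{5}$$
Together, (4) and (5) force $\epsilon\ge1/(1+e^{A_\lambda(Q)})$.

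Conversely, take $F_j=\delta_{z_j}$ with $|z_j|\to\infty$. Point masses belong to the model, so $A_\lambda(\nu_j)\le\log(1/\epsilon)$. Suppose a subsequence of $\theta_j$ is bounded. Along it, $R_j$ has bounded second moments, so we may assume $\theta_j\to\theta$ and $R_j\to R$ weakly on $\mathbb R^m$. On the one-point compactification, $\nu_j\to(1-\epsilon)Q+\epsilon\delta_\infty$. Lower semicontinuity gives
$$\log(1/\epsilon)\ge \mathrm{KL}(R,Q)-\log(1-\epsilon)+\lambda W_2^2(R,P_\theta)\ge A_\lambda(Q)-\log(1-\epsilon).$$
Hence $\epsilon\le1/(1+e^{A_\lambda(Q)})$. ∎

**Proof of Theorem 2.2.** Taking $R=Q$ gives $A_\lambda(Q)\le\lambda\rho^2$. It remains to approach equality.

Let $\mu$ be the law of some $X_\xi$. Let $Q_h$ be its image under rounding to the nearest point of $h\mathbb Z^m$, and let $d_h$ be the distance to that lattice. By periodic averaging, $h^{-2}\int d_h^2\,d\mu'\to m/12$ as $h\to0$ for every absolutely continuous law $\mu'$. Since $d_h/h$ is bounded, the same holds for laws converging to $\mu'$ in total variation.

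Put $\rho_h^2=\int d_h^2\,d\mu$ and $\lambda_h=\lambda\rho^2/\rho_h^2$. Then $\lambda_h\to\infty$ and $A_{\lambda_h}(Q_h)\le\lambda\rho^2$. By Lemma A.2(c), along a subsequence the fitted laws $P_{\theta_h}$ converge in total variation to an absolutely continuous law. Hence
$$A_{\lambda_h}(Q_h)\ge\lambda_h\int d_h^2\,dP_{\theta_h}\to\lambda\rho^2 .$$
The model is invariant under dilations. Dilating $Q_h$ by $\rho/\rho_h$ gives a law $\tilde Q_h$ within distance $\rho$ of the model, with $A_\lambda(\tilde Q_h)=A_{\lambda_h}(Q_h)$. ∎

**Proof of Theorem 3.1.** Fix $\epsilon<1/2$, and choose $0<\lambda_1\le\lambda_0$ with $A_{\lambda_1}(Q)<\log(2(1-\epsilon))$. By (4), $\bar\lambda\ge\lambda_1$ for every $F$. The returned fits therefore have $\mathrm{KL}\le\log2$ and $W_2^2\le(\log2)/\lambda_1$. A divergent sequence of them would satisfy (5), which is impossible because $\log(1/\epsilon)>\log2$.

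Now let $Q_z$ be $Q$ translated by $z$. The laws $(Q+Q_z)/2$ and $(Q+Q_{-z})/2$ are both $1/2$-contaminations of $Q$, and they differ by a translation of $z$. Algorithm 1 is translation equivariant, so it breaks down at $\epsilon=1/2$. ∎

### A.3 Proofs for Section 4.1

**Proof of Theorem 4.1.** Call a finite measure $\mu=q\,dx$ *admissible* if $\int q\{\log_+(q/p)+p^{-2/m}\}<\infty$.

*Step 1: restoring a small mass.* Let $\mu$ be admissible, and put $f_n=\lambda_nd^2+2\log_+(q/p)$. Lemmas A.1(c) and A.3 give, simultaneously for all $\mu'\le\mu$ with $|\mu-\mu'|\le\delta\le1/e$,
$$L(P_n,\mu)\le L(P_n,\mu')+E_n(\delta),\tag{6}$$
where
$$E_n(\delta)=\sqrt\delta+\int(f_n-\delta^{-1/2})_+d\mu+\delta U+(2|\mu|+2)\eta(\delta).$$
By (P) and (3), for $T\ge0$,
$$\mathbb E(n^{2/m}d(x)^2-T)_+\le\int_{\sqrt T}^\infty2se^{-cp(x)s^m}ds+Cn^{2/m}(1+|x|)^2e^{-c(n-1)p(x)(1+|x|)^m}.$$
Both terms are at most $Cp(x)^{-2/m}$. Where $p(x)>0$, the first vanishes as $T\to\infty$ and the second as $n\to\infty$. Dominated convergence yields
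$$\lim_{\delta\to0}\limsup_n\mathbb EE_n(\delta)=0.\tag{7}$$
Lemma A.3 with $\delta=1$ also gives $L(P_n,\mu)=O_P(1)$.

*Step 2: cutting into cubes.* For large $M$, allow mass to be left unserved at price $M$:
$$L^M(\nu,\mu)=\inf_{\mu'\le\mu}\{L(\nu,\mu')+M|\mu-\mu'|\}.$$
Tile space by cubes $K$ of side $M^4n^{-1/m}$, and put $S_n^M(\mu)=\sum_KL^M(P_n|_K,\mu|_K)$. This is the infimal penalized cost among plans that do not cross cube boundaries.

Fix $b<\infty$ and any finite absolutely continuous $\mu$. We claim that there are numbers $\varepsilon_M\to0$ such that, for each large $M$ and all large $n$,
$$\|\tilde\mu-\mu\|\le M^{-2},\quad L(P_n,\tilde\mu)\le b\quad\Longrightarrow\quad S_n^M(\mu)\le L(P_n,\tilde\mu)+\varepsilon_M.\tag{8}$$
Take a nearly optimal plan from $\tilde\mu$ and restrict its first marginal to $\tilde\mu\wedge\mu$. Delete the mass starting within $M^2n^{-1/m}$ of the grid, which is at most $2m|\mu|M^{-2}+o(1)$ by periodic averaging. Also delete the mass travelling farther than $M^2n^{-1/m}$, which is at most $(b+1)/(\tau M^4)$. The remaining plan crosses no boundary. Both the deleted and the unserved mass are $O(M^{-2})$, so Lemma A.1(b) proves (8).

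In the other direction, a nearly optimal plan for $S_n^M(\mu)$ leaves mass at most $(S_n^M(\mu)+1)/M$ unserved. For admissible $\mu$, (6) thus gives $L(P_n,\mu)\le S_n^M(\mu)+E_n(M^{-1/2})$ whenever $S_n^M(\mu)+1\le\sqrt M$. Combining this with (7), (8) and $L(P_n,\mu)=O_P(1)$,
$$\lim_{M\to\infty}\limsup_n\Pr\big(|L(P_n,\mu)-S_n^M(\mu)|>\zeta\big)=0\qquad\text{for every }\zeta>0.\tag{9}$$

*Step 3: a law of large numbers.* Let $\Pi_\alpha$ be a Poisson counting measure of intensity $\alpha$ on $K_M=[0,M^4)^m$. Define
$$\Psi_M(\alpha,\beta)=M^{-4m}\,\mathbb EL_\tau^M(\Pi_\alpha,\beta\,\mathrm{Leb}|_{K_M}).$$
We claim that, for every finite $\mu=q\,dx$,
$$S_n^M(\mu)\to\int\Psi_M(p(x),q(x))\,dx\quad\text{in probability}.\tag{10}$$
Multiply masses by $n$, and rescale the cube containing $x$ to $K_M$. This produces a counting measure $N_x$ and a measure $\mu_x$, with
$$\mathbb ES_n^M(\mu)=\int M^{-4m}\,\mathbb EL_\tau^M(N_x,\mu_x)\,dx .$$
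At Lebesgue points of $p$ and $q$, the law of $N_x$ converges in total variation to that of $\Pi_{p(x)}$, and $\mu_x\to q(x)\mathrm{Leb}|_{K_M}$ in total variation.

By Lemma A.1(b), changing the second argument of $L^M(N,\cdot)$ by $s\le1/e$ in total variation changes its value by at most $(M+\log_+|N|)s+\eta(s)$. Also, $-|N|\le L^M(N,\mu)\le M|\mu|$. The integrand therefore converges to $\Psi_M(p,q)$ almost everywhere. It lies between the cube averages of $-p$ and $Mq$, which converge in $L^1$. Hence the expectations converge.

Adding an observation cannot increase $S_n^M$, and decreases it by at most $\sup_w\{Mw-w\log(nw)\}=e^{M-1}/n$. The Efron–Stein inequality gives variance $O(1/n)$, proving (10).

*Step 4: identifying the limit.* For admissible $\mu$, (9) and (10) show that $\int\Psi_M(p,q)$ is Cauchy in $M$, and that $L(P_n,\mu)$ converges in probability to its limit. Define $\Phi(\tau)$ to be this limit when $P=\mu$ is uniform on the unit cube.

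Next take $P$ uniform on a cube of volume $1/\alpha$, and $\mu=(\beta/\alpha)P$. Dilation and Lemma A.1(a) show that
$$\Psi_M(\alpha,\beta)\to\beta\log(\beta/\alpha)+\beta\,\Phi(\tau\alpha^{-2/m})\qquad(\alpha,\beta>0).$$
Return to general $P$, and put $J(\mu)=\mathrm{KL}(\mu,P^\tau)$. Since $\Psi_M(p,q)\ge-p$, Fatou's lemma gives
$$\liminf_M\int\Psi_M(p,q)\ge J(\mu)\qquad\text{for every finite }\mu\ll P.\tag{11}$$

The function $\Psi_M$ is nonincreasing in $\alpha$, convex in $\beta$, and zero at $\beta=0$. On the set $\{p\ge1/k,\ q\le k\}$ we therefore have $\Psi_M(p,q)\le(q/k)\Psi_M(1/k,k)\le C_kq$ for large $M$. If $\mu_k$ is the restriction of $\mu$ to this set, dominated convergence gives $L(P_n,\mu_k)\to J(\mu_k)$. Letting $k\to\infty$ and using (6), (7) and (11),
$$L(P_n,\mu)\to J(\mu)\quad\text{in probability, for every admissible }\mu.\tag{12}$$

*Step 5: properties of $\Phi$.* As a limit of nonnegative, nondecreasing, concave functions, $\Phi$ has these properties. Thus $\Phi(t)\le C_m(1+t)$. For any $n$ points, at least half of the unit cube lies at distance at least $(2n\omega_m)^{-1/m}$ from them. Thus $\Phi(t)\ge c_mt$. In particular, $J(\mu)<\infty$ exactly when $\mu$ is admissible.

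To see that $\Phi(0+)=0$, let $P$ be uniform on the unit cube, and divide it into $\lfloor n^{1/m}/M\rfloor^m$ equal cubes. In each cube $K$, send mass $\min\{P(K),P_n(K)\}$ evenly to its observations. The entropy term is nonpositive, and the transport term is at most $\tau mM^2+o(1)$. The unserved mass has expectation at most $\sum_K\sqrt{P(K)/n}\le M^{-m/2}$. Restore it by (6), using $E_n$ at $\tau=1$ to bound the error for all $\tau\le1$. Let $n\to\infty$, then $\tau\to0$, then $M\to\infty$.

*Step 6: minimizing over $\theta$.* By (12), the limiting upper bound for $A_{\lambda_n}(P_n)$ holds. For the lower bound, let $\mathcal C\subset\Theta$ be closed and let $b<\inf_{\mathcal C}J(P_\theta)$. The set $\mathcal C_b=\{\theta\in\mathcal C:\mathrm{KL}(P_\theta,P)\le b\}$ is compact, by (2), Lemma A.2(a) and lower semicontinuity.

By (8), (10), (11) and continuity in total variation, each point of $\mathcal C_b$ has an open neighbourhood on which, whp, $L(P_n,P_\theta)>b$ throughout. Cover $\mathcal C_b$ by finitely many of these. By Lemma A.2(c), almost surely their union eventually contains every $\theta\in\mathcal C$ with $L(P_n,P_\theta)\le b$. Hence whp there is no such $\theta$.

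Taking $\mathcal C=\Theta$ proves convergence of $A_{\lambda_n}(P_n)$. The limit is at least $-\log|P^\tau|>0$. Finally, $J(P_\theta)$ is lower semicontinuous and at least $\mathrm{KL}(P_\theta,P)$, so it has compact sublevel sets. Taking $\mathcal C$ to be the complement of an open neighbourhood of its minimizers proves the last claim. ∎

**Proof of Corollary 4.2.** The limit in Theorem 4.1 lies between $-\log|P^\tau|$ and $\int p\,\Phi(\tau p^{-2/m})$. The first quantity is positive and diverges as $\tau\to\infty$. The second is finite and vanishes as $\tau\to0$. Now use monotonicity of $A_\lambda$ and Theorem 2.1. ∎

**Proof of Theorem 4.3.** Fix $\delta\in(0,1/2)$.

*Upper bound.* Taking $R=P_\theta=\delta_{Y_1}$ gives $A_{\lambda_n}(P_n)\le\log n$.

Let $x_0$ be the maximizing continuity point, and let $\mu$ be the law of $x_0+n^{-\delta}X_\xi$. On $\mathbb B(x_0,n^{-\delta/2})$, its density is at most $Cn^{m\delta}p$. Uniformly on that ball, (3) and continuity at $x_0$ give $\mathbb Ed(x)^2\le(\kappa+o(1))n^{-2/m}$. Serve this part of $\mu$ by Lemma A.3, with its free parameter equal to one.

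Outside the ball, the mass and second moment of $\mu$ decay faster than any power of $n$. Sending that part to $Y_1$ has expected cost at most $o(1)$. Lemma A.1(c) now gives
$$\mathbb EA_{\lambda_n}(P_n)\le(\beta+2m\delta+o(1))\log n .$$
As $\delta$ is arbitrary, $\limsup\mathbb EA_{\lambda_n}(P_n)/\log n\le\min(\beta,1)$.

*Lower bound for one law.* Fix $T>0$ and tile space by cubes of side $h=Tn^{-1/m}$. Whp every cube contains at most $\log n$ observations. Indeed, with $j=\lceil\log n\rceil$, the failure probability is at most $n(p_{\max}T^m)^{j-1}/j!\to0$.

Given a law $\mu$, call a cube *heavy* if its $\mu$-mass exceeds $n^{-\delta}$. Let $\mu_0$ be the restriction of $\mu$ to the other cubes, and set
$$Z=3^{-m}n^\delta\int(1-d^2/h^2)_+\,d\mu_0\le n^\delta .$$
Let $Z_i$ be the same quantity without $Y_i$. A ball of radius $h$ meets at most $3^m$ cubes, so $0\le Z-Z_i\le1$. At each $x$, at most one deletion changes $d(x)$, so $\sum_i(Z-Z_i)\le Z$. For functions of independent variables with these two properties, [19] gives
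$$\Pr(Z\ge\mathbb EZ+t)\le\exp\{-t^2/(2\mathbb EZ+2t/3)\}.$$
Take $t=n^{2\delta/3}$, and use $\Pr(d(x)>s)\ge(1-\omega_mp_{\max}s^m)^n$ for $s\le h$. Outside an event of probability $\exp(-n^{\delta/3}/3)$,
$$n^{2/m}\int\min(d,h)^2d\mu_0\ge\kappa_T|\mu_0|-o(1),\qquad\kappa_T=\int_0^T2se^{-\omega_mp_{\max}s^m}ds .$$
The error term is uniform in $\mu$. Also, $\kappa_T\le T^2$ and $\kappa_T\uparrow\kappa$.

In any plan from $\mu$, let $u$ be the mass that starts in heavy cubes and travels at most $h$. The transport term is at least $\lambda_nn^{-2/m}\{\kappa_T(1-u)-o(1)\}$. The mass $u$ lands on at most $3^mn^\delta\log n$ observations. By (2), the entropy term is at least $u(1-2\delta)\log n-\log2$. Therefore
$$L(P_n,\mu)/\log n\ge\min\{\beta\kappa_T/\kappa,\ 1-2\delta\}-o(1).\tag{13}$$

*Uniformity.* Whp $\max_i|Y_i|\le n$. For large $n$, every fit has $D_{\lambda_n}^2\le(\log n)/\lambda_n\le1$, and so $|a|+\|B\|\le Cn$ by Lemma A.2(a). This part of the model has an $n^{-3}$-net in $W_2$ of polynomial size. Whp (13) holds on the whole net. Moving the fitted law to the net raises its cost by $O(\lambda_nn^{-3})=o(1)$.

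Letting $T\to\infty$ and $\delta\to0$ proves the lower bound in probability. Since $A_{\lambda_n}\ge0$, the matching bound on expectations gives convergence in probability.

Finally, $n^{2/m}D_{\lambda_n}^2/\kappa$ is a supergradient of the concave function $\beta\mapsto A_{\lambda_n}/\log n$. Comparison with difference quotients shows that it converges to the derivative of $\min(\beta,1)$ when $\beta\ne1$. The entropy limit follows from $\mathrm{KL}(\hat R,P_n)=A_{\lambda_n}-\lambda_nD_{\lambda_n}^2$. ∎

### A.4 Proofs for Section 4.2

Let $G_1,\dots,G_n$ be independent standard normal vectors, and put
$$r=\sqrt m\,n^{-1/m},\qquad v_j=\min(|G_j|^2/m,1),\qquad r_j=r\,e^{(v_j-1)/2}\ge r/2 .$$

**Lemma A.4.** Fix $\delta\in(0,1)$ and $C>0$. Whp, every isotropic normal law $\mu$ with $\int|x|^2d\mu\le C(m+\log n)$ admits a set $S$ of at most $\log^2n$ indices such that
$$\mu\Big(\bigcup_{j\notin S}\mathbb B(G_j,(1-\delta)r_j)\Big)\le\delta .$$

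*Proof.* Put $\mathbb B_j=\mathbb B(G_j,(1-\delta/2)r_j)$. Fix $x$, and split according to $v_j\in[(i-1)/m,i/m]$ for $i=1,\dots,m$. In case $i$, the normal density is at most $(2\pi)^{-m/2}e^{-(i-1)/2}$. Since $\omega_m\le(2\pi e/m)^{m/2}$, the event $x\in\mathbb B_j$ confines $G_j$ to a ball of volume at most $(2\pi)^{m/2}(1-\delta/2)^me^{i/2}/n$. For large $m$, it follows that
$$\Pr(x\in\mathbb B_j)\le\sqrt e\,m(1-\delta/2)^m/n\le e^{-\delta m/3}/n .$$

For fixed $\mu$, let $W=\sum_j\min\{\mu(\mathbb B_j)\log^2n,1\}$. Its summands are independent and lie in $[0,1]$, and $\mathbb EW\le e^{-\delta m/3}\log^2n$. Chernoff's bound $\Pr(W\ge t)\le(e\,\mathbb EW/t)^t$ gives
$$\Pr\big(W\ge\tfrac\delta2\log^2n\big)\le e^{-cm\log^2n}.$$
Off this event, $S=\{j:\mu(\mathbb B_j)\log^2n\ge1\}$ has at most $\log^2n$ elements, and $\sum_{j\notin S}\mu(\mathbb B_j)\le\delta/2$.

On the model, $W_2$ is Euclidean distance in the coordinates $(a,\sqrt m\,\sigma)$. The laws in question therefore have a net of mesh $\delta^2r/8$ and size $e^{O(m+\log n)}$. Whp the preceding conclusion holds on the whole net. Couple any $\mu$ optimally with a nearest net point. The coupled points differ by more than $\delta r/4$ with probability at most $\delta^2/4$. Since $\delta r/4\le\delta r_j/2$, the claim follows. ∎

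The model contains $\delta_0$, so every fit has $W_2(P_\theta,\delta_0)\le2W_2(R,\delta_0)\le2\max_i|Y_i|$. Also, $\max_i|G_i|^2\le C(m+\log n)$ whp. Lemma A.4 therefore applies to the fits in both lower bounds below.

**Proof of Theorem 4.4.** Take $Y_j=G_j$ and $\tau=\lambda n^{-2/m}$, so that $\lambda r^2=m\tau$. Passing to subsequences, assume that $\tau$, $m\tau$ and $n^{-2/m}$ converge in $[0,\infty]$.

*Lower bound.* Fix $\delta,\chi\in(0,1)$, and apply Lemma A.4 to the fitted law. Set $u_j=\chi m\psi(v_j)$ for $j\notin S$, and $u_j=(1-\delta)\log n$ for $j\in S$. If $x$ lies outside the union in that lemma, then for every $j$,
$$u_j+\lambda|x-G_j|^2\ge(1-\delta)^2\min\{m\chi\varphi(\tau/\chi),\log n\}.$$
The left side is always nonnegative. Put $H=n^{-1}\sum_je^{\chi m\psi(v_j)}\ge1$. The indices in $S$ contribute at most $n^{-\delta}\log^2n$ to $n^{-1}\sum_je^{u_j}$. Thus (1) gives, whp,
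$$A_\lambda(P_n)\ge(1-\delta)^3\min\{m\chi\varphi(\tau/\chi),\log n\}-\log H-o(1).$$
The chi-square Chernoff bound gives $\Pr(m\psi(v_j)>t)\le e^{-t}$, so $\mathbb EH\le1/(1-\chi)$.

If $m\tau\to\infty$, take $\chi=1-\delta$. Then $\log H=O_P(1)$ is negligible. If $m\tau$ is bounded, take $\chi=\delta$. Then $m\chi\varphi(\tau/\chi)=m\tau+o(1)$ and $\mathbb E\log H\le-\log(1-\delta)$. In both cases, letting $\delta\to0$ proves the lower bound.

*Reduction of the upper bound.* We always have $A_\lambda(P_n)\le\log n$. It suffices to prove, for each fixed $v\in(0,1]$, that
$$A_\lambda(P_n)\le(1+o_P(1))\,m\{\psi(v)+\tau e^{v-1}\}+o_P(1).\tag{14}$$
Indeed, one then takes $v=1$ if $\tau\to0$, a minimizer for the limit of $\tau$ if that limit is finite and positive, and arbitrarily small $v$ if $\tau\to\infty$.

First suppose $\lim n^{-2/m}\ge ve^{1-v}=e^{-2\psi(v)}$. If $v<1$, then $\log n\le(1+o(1))m\psi(v)$, which gives (14). If $v=1$, then $\tau\sim\lambda$, and (14) follows by taking $R=P_n$ and $P_\theta=\delta_0$.

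Otherwise, for small $\delta>0$, the quantity $\Delta=(1+\delta)n^{-2/m}e^{v-1}$ has a limit below $v$. We construct a plan from $\mu=N(0,(v-\Delta)I_m)$.

*The main part of the plan.* Let $\phi_t$ be the $N(0,tI_m)$ density. Put $\Lambda(x,y)=\phi_\Delta(y-x)/\phi_1(y)$ and $f=\phi_v/\phi_1$, so that $\int\Lambda(x,y)\mu(dx)=f(y)$. Let $\mathcal T$ be the set of pairs satisfying
$$|x-y|^2\le(1+\delta)m\Delta,\qquad\Lambda(x,y)\le n(1+\delta)^{-m/4},\qquad\log f(y)\le(1+\delta)m\psi(v).$$
Let $X\sim\mu$ and $Y'=X+\sqrt\Delta\,G$, with $G$ an independent standard normal vector. Then $Y'\sim N(0,vI_m)$, $\mathbb E\log f(Y')=m\psi(v)$, and
$$\log\Lambda(X,Y')=\log n-\frac m2\log(1+\delta)+\frac{|Y'|^2-mv}2-\frac{|G|^2-m}2 .$$
Chi-square concentration gives $\Pr((X,Y')\notin\mathcal T)\le e^{-cm}$. When $v=1$, the third condition holds identically.

Set $Z(x)=n^{-1}\sum_j(\Lambda1_{\mathcal T})(x,G_j)$. Its mean is $\Pr((X,Y')\in\mathcal T\mid X=x)$, and its variance is at most $(1+\delta)^{-m/4}$. Hence $\mathbb E\int|Z-1|\,d\mu\le e^{-cm}$. Send to $G_j$ the measure
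$$\frac{(\Lambda1_{\mathcal T})(x,G_j)}{n\max\{1,Z(x)\}}\,\mu(dx).$$
The weight of $G_j$ is at most $f(G_j)/n$. By the definition of $\mathcal T$, this plan costs at most
$$(1+\delta)m\psi(v)+(1+\delta)^2m\tau e^{v-1}.$$
It leaves $\gamma=(1-Z)_+\mu$ unserved, and $|\gamma|\le e^{-cm/2}$ whp.

*The remainder.* For $s\le1+|x|$, the ball $\mathbb B(x,s)$ contains a ball of radius $s/2$ lying within $\mathbb B(0,\max(|x|,1))$. That smaller ball has volume at least $(s/\sqrt m)^m$. So (3) applies with $s_0=1+|x|$ and $l=C\sqrt m\,e^{|x|^2/(2m)}$.

Use $\mathbb E|G_1-x|^4\le Cm^2s_0^4$, and $e^{-t}\le t^{-4/m}$ for $m\ge4$. Integrating (3) gives
$$\mathbb Ed(x)^4\le Cm^4e^{2|x|^2/m}n^{-4/m},\qquad\text{and hence}\qquad\mathbb E\int d^4\,d\mu\le Cm^4n^{-4/m}.$$
By Cauchy–Schwarz, $\lambda\int d^2d\gamma=o_P(m\tau)$. Since $v-\Delta$ is at most one and stays away from zero, $\log_+(d\mu/dP)=O(m)$ uniformly. Lemma A.3, with its free parameter equal to $100^{-m}$, gives $L(P_n,\gamma)\le o_P(1+m\tau)$. Join the two plans by Lemma A.1(c), and let $\delta\to0$. This proves (14).

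For the breakdown formula, note that $A_\lambda(P_n)=m\tau+o_P(1)$ when $m\tau$ is bounded, and $A_\lambda(P_n)\to\infty$ when $m\tau\to\infty$. Apply Theorem 2.1. ∎

**Proof of Theorem 4.5.** Translate so that $a^*=0$. Let $I_0$ index the clean observations, with $Y_i=G_i$ for $i\in I_0$. Write a fitted reweighting as $\sum_iw_i\delta_{Y_i}$, sharing weight equally among ties. Its entropy term is then $\sum_iw_i\log(nw_i)$.

*(a)* Fix $\epsilon'\in(\epsilon,1/2)$. Whp $|I_0|\ge(1-\epsilon')n$. Apply Theorem 4.4 to the clean observations, and use (4). For a small constant $c$, this gives $A_{c/r^2}(P_n)<\log2$ whp. Thus $\bar\lambda\ge\min(\lambda_0,c/r^2)$. The returned fit has
$$\mathrm{KL}(\hat R,P_n)\le\log2,\qquad W_2(\hat R,P_{\hat\theta})\le C(1+r).$$
Since $\log(1/\epsilon')>\log2$, inequality (2) forces $w(I_0)\ge c_0>0$.

Whp $\|n^{-1}\sum_iG_iG_i^\top\|\le C(1+m/n)\le C(1+r^2)$. Take $T=C'(1+r)$ with $C'$ large. For every unit vector $e$, the fraction of indices with $|e\cdot G_i|>T$ is at most $C/C'^2$. By (2), their weight is at most $c_0/3$. By Markov's inequality, at most $c_0/3$ of the mass travels farther than $T$. Hence
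$$P_{\hat\theta}\{|e\cdot x|\le2T\}\ge c_0/3 .$$
If $|\hat a|>2T$, take $e=\hat a/|\hat a|$. A univariate normal density is at most $1/s$ at distance $s$ from its mean. Therefore $c_0/3\le4T/(|\hat a|-2T)$, which proves the bound. None of the events used depends on $F$.

*(b)* Fix a small $\delta\le1/12$, let $z=\delta re_1$, and take $F=\frac12N(z,I_m)+\frac12\delta_z$. Write $Y_i=G_i+z$ on an index set $I_1$ and $Y_i=z$ on an index set $I_2$. Each has proportion $\epsilon/2+o_P(1)$. Testing $R=P_\theta=\delta_z$ shows that, whp,
$$A_\lambda(P_n)\le b:=\log(3/\epsilon)\qquad\text{for all }\lambda .$$

Suppose some fit has $w(I_0)\ge1-\delta$, and put $t=\lambda r^2$. Apply Lemma A.4 to its law. The indices in $S$, together with those having $v_j<1-\delta$, form a fraction $o_P(1)$ of the sample. By (2), their weight is $o_P(1)$, uniformly over fits. So mass at least $1-2\delta-o_P(1)$ travels a squared distance of at least $(1-\delta)^2e^{-\delta}r^2$.

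The transport term is thus at least $(1-6\delta)t$ whp, which forces $t\le2b$. Applying (2) to $I_0$ as well gives
$$A_\lambda(P_n)\ge(1-\delta)\log\frac1{1-\epsilon}-h_2(\delta)+(1-6\delta)t-o_P(1).\tag{15}$$

On the other hand, Theorem 4.4 gives a fit to $(G_i)_{i\notin I_2}$ of cost $t+o_P(1)$. By monotonicity in $\lambda$, this holds uniformly for $t\le2b$. Moving the points of $I_1$ by $z$ increases its Wasserstein distance by at most $\delta r$. With (4), we obtain
$$A_\lambda(P_n)\le\log\frac1{1-\epsilon/2}+(1+\delta)^2t+o_P(1).\tag{16}$$
For $\delta$ small enough in terms of $\epsilon$, (15) and (16) are incompatible whp.

Thus whp every fit, at every $\lambda$, has $w(I_1\cup I_2)>\delta$. The fitted location is the mean of $\hat R$. By (1), its first coordinate satisfies
$$\hat a_1\ge\delta^2r-\sum_iw_i|G_{i1}|\ge\delta^2r-b-\log\Big(\frac1n\sum_ie^{|G_{i1}|}\Big)\ge\delta^2r-b-2$$
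whp. This proves (b). ∎
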